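\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{asump}{Assumption}

\newcommand{\oh}{\mathcal{O}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Wz}{\mathbf{W}^{(0)}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{A Short Proof of the Generalization Bound\\ for Cold Start Streaming Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A streaming learner updates a deep network after every new example, and one would like a guarantee on the network that results.
Wolfe and Kyrillidis gave such a guarantee for Cold Start Streaming Learning (CSSL), bounding its 0-1 error by the loss of the best Neural Tangent Random Feature (NTRF) predictor.
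Their proof $i)$ linearizes the network in order to carry out a regret analysis and $ii)$ imports much of the perturbation theory of Allen-Zhu, Li, and Song.
We give a short, self-contained proof that does neither.

Whenever the bound is below one, both the iterates and the NTRF predictors stay within $1/2$ of the initial network, which reduces the theorem to a gradient bound near initialization.
We prove this gradient bound from scratch, using a sign symmetry of the Gaussian weights to control all nearby activation patterns at once.
The width requirement, step size, and error terms are those of the original theorem, and the bound holds for every iterate.
\end{abstract}

\section{Introduction}

\noindent\textbf{Background.}
In streaming learning, examples arrive one at a time and the model may be queried at any moment.
CSSL \citep{wolfe2022cold} trains a deep network in this setting from a random initialization, combining each new example with replayed ones and augmenting all of them.
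The main theorem of that paper bounds the 0-1 error of the iterates for ReLU networks whose width is polynomial in their depth.

The original proof follows \citet{cao2019generalization}.
It shows that the network is almost linear near initialization, deduces that the loss is almost convex, bounds the regret, and applies an online-to-batch conversion.
Most of the effort goes into the first step, since multiplying the spectral norms of the layers would cost a factor exponential in the depth.
It is natural to ask how much of this machinery the theorem needs.

\head{This Work.}
We show that the theorem needs only the size of the gradient near initialization, and that this size can be bounded without comparing the gradient to its initial value.
Our contributions are the following:
\begin{itemize}[leftmargin=*]
\item We deduce Theorem 1 of \citet{wolfe2022cold} from a local Lipschitz estimate by a margin argument and one application of Hoeffding's inequality.
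\item We give an elementary proof of that estimate. One moment calculation controls the products of weight matrices for all activation patterns near the initial one.
\item We obtain slightly more than the original statement. The bound $i)$ holds for all iterates simultaneously, $ii)$ needs no separation between examples, and $iii)$ covers both i.i.d.\ streams and fixed streams in any order.
\end{itemize}

\section{Related Work}

\noindent\textbf{Generalization Near Initialization.}
The NTRF class is due to \citet{cao2019generalization}, and \citet{chen2021much} and \citet{li2025optimal} obtain better widths and rates in related settings.
All of these works linearize the network.
The regime in which weights stay near their initial values is known as lazy training \citep{chizat2019lazy}.
Replay has also been studied through feature learning \citep{ding2026provable} and information theory \citep{gong2026understanding}, with guarantees of a different form.
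We know of no other proof of the CSSL bound.

\head{Stability of Deep ReLU Networks.}
The closest technical work is that of \citet{allen2019convergence}, who bound products of $L$ layers by $\oh(\sqrt L)$ and show that this bound survives small changes to the weights and activation patterns.
Gradient bounds like our Lemma~\ref{L:stable} are derived from their results by \citet{cao2019generalization} and \citet{wolfe2022cold}.
We reuse, with full proofs, three elementary ideas from \citet{allen2019convergence}: following the norm of the forward pass layer by layer, counting sign changes with a threshold, and writing a difference of ReLU outputs as a diagonal matrix times the difference of inputs.

\head{Sign Symmetry.}
\citet[Proposition 2]{hanin2020products} conjugate the weights by random signs to show that the activation pattern at a fixed input can be replaced by independent Bernoulli variables.
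\citet{bartlett2021adversarial} and \citet{dirksen2025optimal} use the same decoupling.
We apply it to perturbed patterns and then take a union bound.
Union bounds over nearby patterns appear in \citet{allen2019convergence} and \citet{buchanan2021deep}, and bounding a supremum by a high moment in a random direction is a standard device \citep{barvinok2002estimating}.
Our contribution is the reduction of the theorem and the short route to the gradient bound that these tools give together.

\section{Methodology}\label{S:method}

We first recall the version of CSSL analyzed by \citet{wolfe2022cold}.

\head{Problem Setting.}
The stream is $\mathcal D=\{(x_t,y_t)\}_{t=1}^n$, with $x_t\in\mathbb R^d$ and $y_t\in\{\pm1\}$.
The network has depth $L\ge2$, width $m\ge2$, and output
\[
f_{\W}(z)=\sqrt m\,W_L\,\sigma(W_{L-1}\cdots\sigma(W_1z)\cdots),\qquad \sigma(u)=\max\{u,0\},
\]
where $W_1\in\mathbb R^{m\times d}$, $W_2,\dots,W_{L-1}\in\mathbb R^{m\times m}$, and $W_L\in\mathbb R^{1\times m}$.
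The initialization $\Wz$ has independent centered Gaussian entries, of variance $1/m$ in the last layer and $2/m$ elsewhere.

\head{Model Updates.}
At step $t$, the learner takes $(x_t,y_t)$ together with at most $B$ earlier examples from its replay buffer, where $B\ge1$.
Augmentation adds a separate perturbation vector to each of these inputs, and the new input becomes $z_t=x_t+\xi_t$.
Writing $\mathcal Z_t$ for the augmented batch and $\ell(u)=\log(1+e^{-u})$, the update is
\begin{equation}\label{eq:update}
\W^{(t)}=\W^{(t-1)}-\eta\sum_{(z,y)\in\mathcal Z_t}\nabla_{\W}\,\ell\big(y f_{\W^{(t-1)}}(z)\big).
\end{equation}
Gradients are computed by backpropagation with $\sigma'(0)=0$.
The original analysis samples the buffer uniformly and freezes the first and last layers.
Our proof does not use the sampling rule, and it allows any set of layers to be frozen.

\section{Why is this simpler?}

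The proof is shorter for two reasons; see Table~\ref{T:compare} for a summary.

\head{No Optimization Analysis.}
Ignore the dependence on $L$, $B$, and the perturbations.
Gradients have norm about $\sqrt m$, so $n$ steps of size $m^{-3/2}$ change the output by about $n/\sqrt m$.
The NTRF class in the theorem has radius $R/m$, so its members differ from $f_{\Wz}$ by about $R/\sqrt m$.
The error term of the theorem dominates both quantities.
We can therefore compare both sides of the bound with $f_{\Wz}$, and the direction of the updates never matters.

\head{No Perturbation Theory for Activation Patterns.}
Earlier arguments treat a change of activation pattern as a sparse error and follow it through the network.
Flipping a fixed set of fair coins, however, leaves their joint law unchanged.
Once the initial pattern has been decoupled from the weights, a perturbed pattern obeys exactly the same tail bound as the initial one, and it only remains to count the patterns.

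\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & \citet{wolfe2022cold} & This work\\
\midrule
Supporting lemmas and corollaries & 9 & 3\\
Results imported from \citet{allen2019convergence} & 10 & 0\\
Linearization, near-convexity, and regret bounds & yes & no\\
Passage to the 0-1 error & online-to-batch & Hoeffding\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{T:compare}
\end{table}

\section{Theoretical Results}\label{S:theory}

We give the remaining definitions and then state the theorem.

\subsection{Preliminaries and Definitions}\label{S:prelim}

\noindent\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$.
The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ denotes the Frobenius norm.

\head{Neural Tangent Random Feature.}
Let $\mathcal B(\W,r)=\{\W':\|W_l'-W_l\|_F\le r\text{ for all }l\in[L]\}$.
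The NTRF class of radius $r$ is
\[
\mathcal F(\Wz,r)=\big\{f_{\Wz}(\cdot)+\langle\nabla_{\W}f_{\Wz}(\cdot),\mathbf V\rangle:\ \mathbf V\in\mathcal B(\mathbf 0,r)\big\}.
\]

\head{Generalization Error.}
The triples $(x_t,y_t,\xi_t)$ are independent, with arbitrary and possibly different laws.
We let $\mu$ be the average of the laws of $(z_1,y_1),\dots,(z_n,y_n)$ and define
\[
L^{0-1}_{\mathcal D}(\W)=\mu\{(z,y):y f_{\W}(z)<0\}.
\]
This covers both ways in which \citet{wolfe2022cold} use the notation.
For a fixed stream in any order, the laws are point masses and $L_{\mathcal D}^{0-1}$ is the error over the whole stream, as in their definition.
For an i.i.d.\ stream it is the population error, as in the online-to-batch conversion \citep{cesa2004generalization} that they invoke.

\head{Data Augmentation.}
All perturbations, for new and replayed examples alike, satisfy $\|\xi\|^2\le\Xi$ for a given number $\Xi$.
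We make explicit two conventions that the original proof uses.
First, the error is measured under the augmentation applied to the stream, as in the definition of $\mu$.
Second, the data, replay samples, and perturbations are jointly independent of $\Wz$; in particular, the perturbations may be arbitrary fixed vectors.
The bound is false if either convention is dropped; see Appendix~\ref{A:conventions}.

\subsection{Convergence Guarantees}

We need only the normalization part of the original data assumption.

\begin{asump}\label{asm:data}
Every example satisfies $\|x_t\|=1$.
\end{asump}

The original hypotheses on $m$ and $\eta$ contain unspecified constants.
We allow these constants to take any value, represented by $\kappa$.

\begin{theorem}\label{thm:main}
For every $\kappa\ge1$ there is a constant $C$, depending only on $\kappa$, with the following property.
Suppose that Assumption~\ref{asm:data} holds and that
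\[
m\ge\kappa^{-1}\,nB\sqrt{1+\Xi}\,L^6\log^3m,\qquad 0\le\eta\le\kappa\,m^{-3/2}.
\]
Let $R>0$ and $\delta\in[0,1)$.
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\begin{split}
\max_{0\le s\le n}L^{0-1}_{\mathcal D}(\W^{(s)})\le{}&
\inf_{f\in\mathcal F(\Wz,R/m)}\frac4n\sum_{t=1}^n\ell\big(y_tf(x_t+\xi_t)\big)\\
&+\sqrt{\frac{2\log(1/\delta)}{n}}
+C\,\frac{(1+\Xi)^{3/4}B^{1/2}n+R^2}{L^2\log^{3/2}m}.
\end{split}
\end{equation}
In particular, the same bound holds for $\E[L^{0-1}_{\mathcal D}(\hat\W)]$, where the expectation is over a uniform choice of $\hat\W$ from $\Wz,\dots,\W^{(n)}$.
\end{theorem}

\head{Discussion.}
The last sentence is Theorem 1 of \citet{wolfe2022cold}.
Their statement also mentions a radius $\omega$, which does not occur in the conclusion and is not needed here.
Their proof adds a small term to the failure probability $\delta$, whereas ours gives $\delta$ exactly.

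The proof also shows what the theorem measures.
The bound holds for $\eta=0$, so it certifies that training preserves the confident predictions of the initial network and does not show that training improves on them.
The theorem of \citet{cao2019generalization} uses the larger radius $R/\sqrt m$, where the outputs do move, and our argument does not replace theirs.

\head{Sketch.}
The lemmas are stated in Appendix~\ref{A:technical}, and complete proofs are in Appendix~\ref{A:proofs}.
The argument has four steps:
\begin{itemize}[leftmargin=*]
\item By sign symmetry and a moment bound, products of the initial weights are controlled for every activation pattern close to the initial one (Lemma~\ref{L:products}).
\item Few initial pre-activations are near zero (Lemma~\ref{L:forward}), so nearby weights produce only such patterns. This bounds the gradient and the change in output (Lemma~\ref{L:stable}).
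\item Unless \eqref{eq:main} is trivial, an iterate can err only where Lemma~\ref{L:stable} fails or the initial margin is at most $1/2$. On stream examples with such a margin, every NTRF predictor has loss above $1/4$.
\item This set of points depends only on $\Wz$, so Hoeffding's inequality compares its mass with its frequency in the stream.
\end{itemize}

\section{Conclusion}

The generalization bound for CSSL follows from a local Lipschitz estimate and Hoeffding's inequality.
The estimate, including its polynomial dependence on depth, follows from a sign symmetry and one Gaussian moment calculation.
A guarantee that shows a benefit from replay would need a regime in which the outputs of the network change substantially during streaming.

\appendix

\section{Technical Results}\label{A:technical}

The three lemmas below concern only the random initialization.
In each of them, $2\le L\le m^{1/6}$ and $m$ exceeds a sufficiently large absolute constant.
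The proof of Theorem~\ref{thm:main} uses Lemma~\ref{L:stable}, which follows from the other two.

Set $\omega_\star=10^{-5}L^{-9/2}\log^{-3/2}m$.
Given $\Wz$, call an input $z$ \emph{stable} if, for all $r\in[0,\omega_\star]$, $\W\in\mathcal B(\Wz,r)$, and $l\in[L]$,
\[
\|\nabla_{W_l}f_{\W}(z)\|_F\le6\sqrt m\,\|z\|
\qquad\text{and}\qquad
|f_{\W}(z)-f_{\Wz}(z)|\le6\sqrt m\,\|z\|\,Lr .
\]

\begin{lemma}\label{L:stable}
Each fixed $z\in\mathbb R^d$ is stable with probability at least $1-e^{-\sqrt m}$.
\end{lemma}

\head{Notation.}
Fix a unit vector $z$.
For weights $\W$, put $h_0=z$, $g_l=W_lh_{l-1}$, and $h_l=\sigma(g_l)$, so that $f_{\W}(z)=\sqrt m\,g_L$.
A \emph{mask} is a sequence $\D=(D_1,\dots,D_{L-1})$ of $m\times m$ diagonal matrices with entries in $[0,1]$, and it is \emph{binary} if all entries are $0$ or $1$.
The activation pattern of $\W$ is the binary mask with $D_l=\operatorname{diag}(\ind\{g_l>0\})$.
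A superscript $(0)$ marks the values at $\Wz$; thus $\D^{(0)}$ is the initial activation pattern.
For $1\le a\le b\le L$, let
\[
P_{b,a}(\W,\D)=(W_bD_{b-1})(W_{b-1}D_{b-2})\cdots(W_{a+1}D_a),
\]
which is the identity when $a=b$.
Finally, set
\[
k=\Big\lceil\frac{m}{30L^2\log m}\Big\rceil,\qquad \theta=\frac{k}{9m^{3/2}},
\]
and call two masks \emph{close} if they differ in at most $2k$ entries in each layer.

\begin{lemma}\label{L:products}
With probability at least $1-e^{-m/(14L)}$, the following implication holds.
If $g_1^{(0)},\dots,g_{L-1}^{(0)}$ have no zero entries, then every mask $\D$ close to $\D^{(0)}$ satisfies
\begin{equation}\label{eq:products}
\|P_{b,a}(\Wz,\D)\|\le12\sqrt L\quad\text{and}\quad\|P_{L,a}(\Wz,\D)\|\le e
\qquad\text{for all }1\le a\le b\le L .
\end{equation}
\end{lemma}

\begin{lemma}\label{L:forward}
With probability at least $1-L\big(2e^{-m/(24L^2)}+e^{-k}\big)$, the following hold for every $l\in[L-1]$:
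$\|h_l^{(0)}\|^2\le e$, no entry of $g_l^{(0)}$ is zero, and at most $k$ entries of $g_l^{(0)}$ lie in $[-\theta,\theta]$.
\end{lemma}

\section{Proofs}\label{A:proofs}

We use two concentration bounds.
The first is Hoeffding's inequality \citep{hoeffding1963}: an average of $n$ independent $[0,1]$-valued variables falls more than $u\ge0$ below its mean with probability at most $e^{-2nu^2}$.
For the second, let $\zeta_1,\dots,\zeta_m$ be independent standard Gaussians and let $X=\frac2m\sum_i\sigma(\zeta_i)^2$.
For $|s|\le1/8$,
\[
\E e^{2s\sigma(\zeta_1)^2}=\tfrac12+\tfrac12(1-4s)^{-1/2}\le1+s+6s^2\le e^{s+6s^2},
\]
because consecutive coefficients of $(1-4s)^{-1/2}=1+2s+6s^2+\cdots$ have ratio below $4$.
Taking $s=q/m$ gives
\begin{equation}\label{eq:mgf}
\E e^{q(X-1)}\le e^{6q^2/m}\qquad\text{for }|q|\le m/8 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
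Write
\[
\rho=\sqrt{1+\Xi},\qquad
\epsilon=\sqrt{\frac{2\log(1/\delta)}n},\qquad
\gamma=\frac{\rho^{3/2}B^{1/2}n+R^2}{L^2\log^{3/2}m},\qquad
r=\frac{18\kappa nB\rho}{m}.
\]
The left side of \eqref{eq:main} is at most $1$, so we may assume $\epsilon<1$ and $C\gamma<1$.

\head{Parameters.}
We have
\begin{equation}\label{eq:small}
\frac{L\rho\,(nB\rho+R)}{\sqrt m}
\stackrel{(i)}{\le}\sqrt\kappa\,\frac{\rho^{3/2}\sqrt{nB}+R\sqrt\rho}{L^2\log^{3/2}m}
\stackrel{(ii)}{\le}2\sqrt\kappa\,\gamma<\frac{2\sqrt\kappa}{C},
\end{equation}
where $(i)$ uses the width condition and $nB\ge1$, and $(ii)$ uses $R\sqrt\rho\le R^2+\rho^{3/2}$.
The left side is at least $2nB/\sqrt m$.
For $C\ge648\kappa^{3/2}$, it follows that
\begin{equation}\label{eq:params}
nB\le\sqrt m,\qquad m^{-1/2}\le C\gamma,\qquad 9\rho\sqrt m\,L\max\{r,R/m\}\le\tfrac12 .
\end{equation}
Inequality \eqref{eq:small} also gives $m>C^2/\kappa$.
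By enlarging $C$, we may therefore assume that $m$ exceeds any threshold depending only on $\kappa$.
The width condition then gives $L\le m^{1/6}$ and $r\le18\kappa^2L^{-6}\log^{-3}m\le\omega_\star$.

\head{The Iterates.}
Every augmented input has $\|z\|\le1+\sqrt\Xi\le\sqrt2\rho$, so $6\|z\|\le9\rho$.
The batches contain at most $n(B+1)\le m$ inputs in total, and these are independent of $\Wz$.
By Lemma~\ref{L:stable}, the event $\mathcal E$ that all of them are stable has probability at least $1-me^{-\sqrt m}$.

On $\mathcal E$, since $|\ell'|\le1$, an update \eqref{eq:update} made from a point of $\mathcal B(\Wz,r)$ moves each layer by at most $\eta(B+1)\cdot9\rho\sqrt m\le r/n$ in Frobenius norm.
By induction, all iterates lie in $\mathcal B(\Wz,r)$.

\head{Margins.}
Consider the set
\[
A=\big\{(z,y):\ z\text{ is not stable, or }y f_{\Wz}(z)\le\tfrac12\big\},
\]
which is determined by $\Wz$, and suppose that $\mathcal E$ holds.
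At a stable input of norm at most $\sqrt2\rho$, the output of each iterate is within $9\rho\sqrt m\,Lr\le\frac12$ of $f_{\Wz}$.
Hence
\begin{equation}\label{eq:left}
\max_{0\le s\le n}L^{0-1}_{\mathcal D}(\W^{(s)})\le\mu(A).
\end{equation}
Each $z_t$ is stable, so every $f\in\mathcal F(\Wz,R/m)$ satisfies $|f(z_t)-f_{\Wz}(z_t)|\le9\rho\sqrt m\,LR/m\le\frac12$.
Thus $(z_t,y_t)\in A$ implies $y_tf(z_t)\le1$.
Since $\ell$ is positive and decreasing with $4\ell(1)>1$,
\begin{equation}\label{eq:right}
\frac1n\sum_{t=1}^n\ind\{(z_t,y_t)\in A\}\le\inf_{f\in\mathcal F(\Wz,R/m)}\frac4n\sum_{t=1}^n\ell\big(y_tf(z_t)\big).
\end{equation}

\head{Concentration.}
Conditionally on $\Wz$ alone, the indicators in \eqref{eq:right} are independent and their average has mean $\mu(A)$.
By Hoeffding's inequality,
\begin{equation}\label{eq:middle}
\mu(A)\le\frac1n\sum_{t=1}^n\ind\{(z_t,y_t)\in A\}+\epsilon+m^{-1/2},
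\end{equation}
except with probability at most $e^{-2n\epsilon^2-2n/m}\le\delta(1-1/m)$.
Since $\epsilon<1$, we have $\delta>e^{-n/2}\ge e^{-\sqrt m/2}$, so for large $m$ the event $\mathcal E$ fails with probability at most $me^{-\sqrt m}\le\delta/m$.
Therefore \eqref{eq:left}, \eqref{eq:right}, and \eqref{eq:middle} hold together with probability at least $1-\delta$.
Combined with $m^{-1/2}\le C\gamma$, they give \eqref{eq:main}.
\end{proof}

\subsection{Proof of Lemma~\ref{L:stable}}

\begin{proof}
The input $0$ is always stable, so by homogeneity we may take $\|z\|=1$.
Since $m/L^2\ge m^{2/3}$, the events of Lemmas~\ref{L:products} and~\ref{L:forward} hold together with probability at least $1-e^{-\sqrt m}$ for large $m$.
We work on these events, and the rest of the proof is deterministic.

Let $\W\in\mathcal B(\Wz,r)$ with $r\le\omega_\star$, and put $\Delta_l=W_l-W_l^{(0)}$.
The choices of $\omega_\star$, $k$, and $\theta$ ensure that
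\begin{equation}\label{eq:radius}
24L^{3/2}r\le\tfrac19(k/m)^{3/2}=\theta\sqrt k\le\tfrac19 .
\end{equation}

\head{Forward Pass.}
Let $\D$ be the activation pattern of $\W$, and say that a neuron \emph{flips} if its entries in $\D$ and $\D^{(0)}$ differ.
Define a mask $\bar\D$ whose entry at a flipped neuron is $(h_{l,i}-h^{(0)}_{l,i})/(g_{l,i}-g^{(0)}_{l,i})\in[0,1]$, and which agrees with $\D^{(0)}$ elsewhere.
Then $h_l-h_l^{(0)}=\bar D_l(g_l-g_l^{(0)})$.
Unrolling the identity $g_l-g_l^{(0)}=W_l^{(0)}(h_{l-1}-h_{l-1}^{(0)})+\Delta_lh_{l-1}$ gives
\begin{equation}\label{eq:unroll}
g_l-g_l^{(0)}=\sum_{a=1}^lP_{l,a}(\Wz,\bar\D)\,\Delta_ah_{a-1}\qquad\text{for }l\in[L].
\end{equation}

We show by induction on $l\in[L-1]$ that $\|h_l\|\le2$ and that at most $2k$ neurons flip in layer $l$.
Suppose that this holds for all earlier hidden layers, and recall that $\|h_0\|=1$.
The products in \eqref{eq:unroll} involve only $\bar D_1,\dots,\bar D_{l-1}$.
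Together with $D_l^{(0)},\dots,D_{L-1}^{(0)}$, these matrices form a mask close to $\D^{(0)}$.
By \eqref{eq:products} and \eqref{eq:radius},
\[
\|g_l-g_l^{(0)}\|\le L\cdot12\sqrt L\cdot r\cdot2\le\theta\sqrt k .
\]
As $\sigma$ is $1$-Lipschitz, $\|h_l\|\le\sqrt e+\frac19\le2$.
A flipped neuron has either $|g^{(0)}_{l,i}|\le\theta$ or $|g_{l,i}-g^{(0)}_{l,i}|>\theta$.
There are at most $k$ neurons of the first kind by Lemma~\ref{L:forward}, and at most $k$ of the second kind by the last display.
This completes the induction.

In particular, $\D$ and $\bar\D$ are both close to $\D^{(0)}$.
Taking $l=L$ in \eqref{eq:unroll} and using the second bound in \eqref{eq:products}, we obtain
\[
|f_{\W}(z)-f_{\Wz}(z)|\le\sqrt m\cdot L\cdot e\cdot r\cdot2\le6\sqrt m\,Lr .
\]

\head{Backward Pass.}
Replacing the layers one at a time gives
\[
P_{L,a}(\W,\D)=P_{L,a}(\Wz,\D)+\sum_{j=a+1}^LP_{L,j}(\W,\D)\,\Delta_jD_{j-1}\,P_{j-1,a}(\Wz,\D).
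\]
By \eqref{eq:products} and \eqref{eq:radius}, the number $M=\max_a\|P_{L,a}(\W,\D)\|$ satisfies $M\le e+12L^{3/2}rM\le e+M/18$, so $M\le3$.
The gradient $\nabla_{W_l}f_{\W}(z)=\sqrt m\,P_{L,l}(\W,\D)^\top h_{l-1}^\top$ therefore has Frobenius norm at most $6\sqrt m$.
\end{proof}

\subsection{Proof of Lemma~\ref{L:products}}

\begin{proof}
Call a pair $(\W,\D)$ \emph{bad} if \eqref{eq:products} fails with $\W$ in place of $\Wz$.
Let $p=\lfloor m/(6L)\rfloor$, which is at least $m/(7L)$ for large $m$.

\head{Independent Masks.}
Let $\tilde\D$ be a uniformly random binary mask, independent of $\Wz$, and let $P=P_{b,a}(\Wz,\tilde\D)$.
The factors $W_j^{(0)}\tilde D_{j-1}$ of $P$ are independent.
For a fixed row vector $v$, the variable $\|vW_j^{(0)}\tilde D_{j-1}\|^2$ has the law of $\|v\|^2X$ when $j<L$, and of $\|v\|^2X/2$ when $j=L$.
The inequality $X\le e^{X-1}$ and \eqref{eq:mgf} give $\E X^p\le e^{6p^2/m}\le e^{p/L}$.
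Conditioning on one factor after another, we find that every fixed unit row vector $u$ satisfies
\begin{equation}\label{eq:moment}
\E\|uP\|^{2p}\le e^p .
\end{equation}

If $b=L$, then $P$ has one row, and Markov's inequality gives $\Pr(\|P\|>e)\le e^{-p}$.
If $b<L$, draw $u$ uniformly from the unit sphere of $\mathbb R^m$, independently of $P$.
For a top left singular vector $w$ of $P$, we have $\|uP\|\ge\|P\|\,|\langle u,w\rangle|$.
The usual formula for spherical moments gives
\[
\E_u\langle u,w\rangle^{2p}=\prod_{j=0}^{p-1}\frac{2j+1}{m+2j}
\stackrel{(i)}{\ge}\prod_{j=0}^{p-1}\frac{j+1}{m}
\stackrel{(ii)}{\ge}(7eL)^{-p},
\]
where $(i)$ uses $2p\le m$ and $(ii)$ uses $p!\ge(p/e)^p$.
Averaging \eqref{eq:moment} over $u$ yields $\E\|P\|^{2p}\le(7e^2L)^p$.
Since $7e^3<144$, Markov's inequality gives $\Pr(\|P\|>12\sqrt L)\le e^{-p}$.
Summing over $a$ and $b$,
\begin{equation}\label{eq:indep}
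\Pr\big((\Wz,\tilde\D)\text{ is bad}\big)\le L^2e^{-p}.
\end{equation}

\head{Sign Symmetry.}
Let $S=(S_1,\dots,S_{L-1})$ range over the $N=2^{m(L-1)}$ sequences of diagonal sign matrices, and let $S_0$ and $S_L$ be identities.
Define $S\W$ by $(S\W)_l=S_lW_lS_{l-1}$.
This map preserves the law of $\Wz$.
It also preserves badness for each fixed $\D$, because diagonal matrices commute and hence
\[
P_{b,a}(S\W,\D)=S_b\,P_{b,a}(\W,\D)\,S_a .
\]

Say that $\W$ \emph{realizes} a binary mask $\D'$ if its activation pattern is $\D'$ and $g_1,\dots,g_{L-1}$ have no zero entries.
Given $\W$ and $\D'$, at most one $S$ makes $S\W$ realize $\D'$.
Indeed, the pre-activation of $S\W$ in layer $l$ is $S_l$ times a vector determined by $\W$ and $S_1,\dots,S_{l-1}$.
That vector must have no zero entries, so $D_l'$ determines $S_l$.
Consequently, for fixed binary masks $\D$ and $\D'$,
\begin{align*}
\Pr\big(\Wz\text{ realizes }\D',\ (\Wz,\D)\text{ is bad}\big)
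&=\frac1N\sum_S\Pr\big(S\Wz\text{ realizes }\D',\ (\Wz,\D)\text{ is bad}\big)\\
&\le\frac1N\,\Pr\big((\Wz,\D)\text{ is bad}\big).
\end{align*}

\head{Union Bound.}
There are $N$ binary masks $\D$, and each is close to at most $(m+1)^{2kL}$ binary masks $\D'$.
Summing the last inequality over all close pairs and applying \eqref{eq:indep}, we see that the claim of the lemma fails for some binary mask with probability at most
\[
(m+1)^{2kL}L^2e^{-p}\le\exp\Big((1+o(1))\frac{m}{15L}-\frac m{7L}\Big)\le e^{-m/(14L)} .
\]
Here $o(1)$ tends to zero as $m\to\infty$, uniformly over $L\le m^{1/6}$.

Finally, let $\D$ be any mask close to $\D^{(0)}$, and fix $a$ and $b$.
The norm $\|P_{b,a}(\Wz,\D)\|$ is convex in each single entry of $\D$.
We can therefore round the fractional entries to $0$ or $1$, one at a time, without decreasing it.
The rounded mask is still close to $\D^{(0)}$, so the binary case implies the general one.
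\end{proof}

\subsection{Proof of Lemma~\ref{L:forward}}

\begin{proof}
Call layer $l$ \emph{good} if $\|h_l^{(0)}\|^2/\|h_{l-1}^{(0)}\|^2$ is within $1/L$ of $1$ and $g_l^{(0)}$ has the two stated properties.
Since $(1-1/L)^{L-1}\ge1/e$ and $(1+1/L)^{L-1}\le e$, the squared norms stay in $[1/e,e]$ for as long as the layers are good.

Condition on the weights before layer $l$, and suppose that those layers are good.
The entries of $g_l^{(0)}$ are independent centered Gaussians of variance $2\|h_{l-1}^{(0)}\|^2/m\ge2/(em)$.
The ratio of squared norms thus has the law of $X$, and \eqref{eq:mgf} with $q=\pm m/(12L)$ gives
\[
\Pr\big(|X-1|>1/L\big)\le2e^{-m/(24L^2)} .
\]
Each entry is almost surely nonzero and has density at most $\sqrt{em/(4\pi)}\le\sqrt m/2$.
The probability that some $k$ entries all lie in $[-\theta,\theta]$ is therefore at most
\[
\binom mk(\theta\sqrt m)^k\le\Big(\frac{e\,\theta\,m^{3/2}}k\Big)^k=(e/9)^k\le e^{-k}.
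\]
Summing over the first layer that is not good proves the lemma.
\end{proof}

\section{Necessity of the Conventions}\label{A:conventions}

This section is not used in the proof of Theorem~\ref{thm:main}.
It shows that the original bound on $\E[L^{0-1}_{\mathcal D}(\hat\W)]$ requires both conventions of Section~\ref{S:prelim}.

In both examples, $B=R=1$, $\Xi=4$, $\eta=m^{-3/2}$, and the first and last layers are frozen.
We exhibit an event of probability at least an absolute constant $c>0$ on which $\E[L^{0-1}_{\mathcal D}(\hat\W)]>1/2$, while the choice $f=f_{\Wz}$ makes the infimum in \eqref{eq:main} less than $1/4$.
Choosing $\delta<c$, then $n$ large, and then $m$ large makes the other two terms sum to less than $1/4$, so the bound fails.
The $x_t$ are distinct unit vectors in the plane of the first two basis vectors $\mathbf e_1,\mathbf e_2$.
Once $m$ is fixed, we take them so near $\mathbf e_1$ that the strict inequalities below at $\mathbf e_1$ also hold at every $x_t$, except with arbitrarily small probability.

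\head{Unmatched Test Perturbations.}
Take $L=2$, so that no layer is trained.
Let $y_t=1$ and $\xi_t=\mathbf e_2-x_t$, and measure the error without perturbation.
By the central limit theorem, $(f_{\Wz}(\mathbf e_1),f_{\Wz}(\mathbf e_2))$ converges in law to a Gaussian pair with unit variances and covariance $1/\pi$.
Thus, with probability bounded below, $f_{\Wz}(\mathbf e_1)<0$ and $f_{\Wz}(\mathbf e_2)>3$.
The error is then $1$, while $4\ell(3)<1/4$.

\head{Perturbations That Depend on the Weights.}
Take $L=3$, $y_1=-1$, and $y_t=1$ for $t\ge2$.
Given the hidden layers, $f_{\Wz}(\mathbf e_1)$ is a centered Gaussian whose variance tends to $1$ in probability.
So, with probability bounded below, $3<f_{\Wz}(\mathbf e_1)<4$, the input $x_1$ is stable, and some second-layer neuron with negative output weight is active at $x_1$.
We set every $\xi_t$ to zero, so the infimum is at most $4\ell(3)+4\ell(-4)/n<1/4$.
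The first update raises the pre-activation of that neuron, and $f_{\W^{(1)}}(x_1)>0$ by stability.

At step $2$ the buffer holds only $x_1$.
Replay it with $\xi=K\Pi x_1$, where $\Pi$ is the projection onto the row space of $W_1^{(0)}$, and set all other replay perturbations to zero.
This multiplies the activations of $x_1$ by $K+1$, while every other gradient is bounded independently of $K$.
For $s\ge2$, it follows that $W_2^{(s)}/K\to-\eta\sqrt m\,D_2W_3^\top h_1^\top$ as $K\to\infty$, where $D_2$ and $h_1$ are computed at $x_1$ and $\W^{(1)}$.
With this limiting second layer, only neurons with negative output weight are active at $x_t$, and at least one is.
For large $K$, all iterates with $s\ge2$ therefore misclassify all examples with $t\ge2$.
The law of these outputs does not depend on $d$, and $\E\|\xi\|^2=K^2m/d$.
Taking $d$ large makes $\|\xi\|^2\le\Xi$ with probability as near $1$ as we wish, and we use $\xi=0$ otherwise.

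\end{document}
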